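\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{\bf A short proof of asymptotic normality for a homogeneity test of DNA sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of asymptotic normality for the Hamming-distance homogeneity statistic of Bordin, Pinheiro and Pinheiro (2026). The data are $n$ DNA sequences of length $K$ that are independent given their common ancestor.

The main theorem of that paper is false if its hypotheses are read literally, as we show by examples. We prove its full conclusion after making precise the mixing and non-degeneracy assumptions that its argument uses informally. One martingale along the sites handles all sample sizes, and the restriction $n/K\to0$ is removed. Square-summable strong mixing coefficients suffice, whereas coefficients of order $r^{-1/2}$ at distance $r$ do not. Local alternatives are also covered.

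\medskip
\noindent\textit{Keywords}: Hamming distance, Quasi $U$-statistics, Strong mixing, Martingale approximation, High dimension.
\end{abstract}

\section{Introduction}\label{intro}

Groups of DNA sequences can be compared by splitting the average Hamming distance into a within-group part and a between-group part (Pinheiro et al., 2005). Under homogeneity the second part, $T_n$, is a weighted $U$-statistic with a degenerate kernel, called a quasi $U$-statistic by Pinheiro et al.\ (2009, 2011).

Bordin, Pinheiro and Pinheiro (2026), cited below as BPP, study $T_n$ for sequences that are independent and identically distributed (i.i.d.) given their most recent common ancestor. Their main result, Theorem 3.2, asserts that
\begin{equation}\label{goal}
T_n/\sqrt{\Var(T_n)}\xrightarrow{D}N(0,1)\qquad\text{as }K\to\infty,
\end{equation}
when $n$ is bounded, and when $n\to\infty$ with $n/K\to0$. Their argument is a long expansion of $\Var(T_n)$, combined with an appeal to the central limit theorem of Withers (1981) for mixing arrays.

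The statement needs a correction. Its printed hypotheses on the sites are that a sum of covariances is $O(K)$ and that the kernel has a positive second moment. These do not imply (\ref{goal}) in either regime (Example \ref{ex1}), so the literal statement cannot be proved. The text and proof in BPP also invoke mixing of the sites given the ancestor, mixing of the ancestral sequence, and a convergence rate of $\sqrt K$. We state precise versions of these three assumptions and show that none of them can be omitted.

Our contribution is a short proof of (\ref{goal}) under these assumptions, with no restriction on $n$. We cut the sites into adjacent blocks and subtract from each block sum its conditional mean given the past. This leaves a martingale. The required estimates involve at most four sequences at a time, which makes them uniform in $n$. No limit theorem for mixing variables or for $U$-statistics is used.

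Several earlier results are close to ours. Pinheiro et al.\ (2009) exploit a martingale structure of quasi $U$-statistics. For two groups, $T_n$ is a multiple of the statistic of Chen and Qin (2010) applied to indicator vectors. Chakraborty and Chaudhuri (2017) prove its normality for fixed $n$ and stationary $\rho$-mixing coordinates. Li (2022) uses a martingale along the coordinates, for fixed $n$ and a linear model with independent innovations. Our tools are classical: martingale approximation (Gordin, 1969), the martingale limit theorem of McLeish (1974), and a fourth-moment expansion of the kind used by de Jong (1987).

The paper has four more sections. Section \ref{decomp} writes $T_n$ as a sum over sites. Section \ref{theory} proves normality under the null hypothesis and under local alternatives. Section \ref{examples} gives the counterexamples, and Section \ref{disc} discusses the scope of the result.

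\section{Hamming Distances and Decompositions}\label{decomp}

Let $\mathbf X_i=(X_{i1},\dots,X_{iK})$, $i=1,\dots,n$, be sequences over the four-letter alphabet $\mathcal S$. They form $G\ge2$ groups of sizes $n_1,\dots,n_G\ge2$. Let $\mathbf Z=(Z_1,\dots,Z_K)$ be the ancestral sequence. A subscript $Z$ on $E$, $P$ or $\Cov$ means conditioning on $\mathbf Z$. Throughout, the $\mathbf X_i$ are independent given $\mathbf Z$. Under the null hypothesis $H_0$ they are i.i.d.\ given $\mathbf Z$, as in BPP. All laws, and the numbers $n,G,n_g$, may depend on $K$.

Put $D_{ij}=K^{-1}\sum_k\mathbb I(X_{ik}\ne X_{jk})$. Let $\bar D_{gg'}$ be the average of $D_{ij}$ over $i$ in group $g$ and $j\ne i$ in group $g'$. The test statistic is
\begin{equation}\label{Tn}
T_n=\frac1{n(n-1)}\sum_{g<g'}n_gn_{g'}\bigl(2\bar D_{gg'}-\bar D_{gg}-\bar D_{g'g'}\bigr)=\binom n2^{-1}\sum_{i<j}\eta_{ij}D_{ij}.
\end{equation}
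Here $\eta_{ij}=1$ for $i,j$ in different groups, $\eta_{ij}=-(n-n_g)/(n_g-1)$ for distinct $i,j$ in group $g$, and $\eta_{ii}=0$. Set
\[
M_n=\sum_{i<j}\eta_{ij}^2,\qquad a_{ij}=\eta_{ij}/\sqrt{M_n},\qquad \kappa=\binom n2^{-1}\sqrt{M_n}/K,
\]
so that $\sum_{i<j}a_{ij}^2=1$. Let $e(c)$, $c\in\mathcal S$, be the standard basis of $\mathbb R^4$.

\begin{proposition}\label{prop}
For any vectors $q_1,\dots,q_K\in\mathbb R^4$, random or not,
\[
T_n=-\kappa\sum_{k=1}^K\sum_{i<j}a_{ij}\langle e(X_{ik})-q_k,\;e(X_{jk})-q_k\rangle .
\]
\end{proposition}

\begin{proof}
Each row of $(\eta_{ij})$ sums to zero, so adding a term of the form $f_i+f_j$ to $D_{ij}$ does not change (\ref{Tn}). The indicator $\mathbb I(X_{ik}\neq X_{jk})=1-\langle e(X_{ik}),e(X_{jk})\rangle$ differs from $-\langle e(X_{ik})-q_k,e(X_{jk})-q_k\rangle$ by such a term.
\end{proof}

Define $p_{ik}=E_Z\,e(X_{ik})$ and $Y_{ik}=e(X_{ik})-p_{ik}\in[-1,1]^4$, and put
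\[
\xi_k=\sum_{i<j}a_{ij}\langle Y_{ik},Y_{jk}\rangle,\qquad S=\sum_{k=1}^K\xi_k,\qquad\sigma^2=ES^2 .
\]
Then $E_Z\xi_k=0$. Under $H_0$ the vector $p_{ik}$ does not depend on $i$, and Proposition \ref{prop} gives $T_n=-\kappa S$.

One identity gives all the second moments we need. Suppose that, given $\mathbf Z$, the pairs $(U_i,V_i)$ of bounded vectors in $\mathbb R^4$ are centred and independent over $i$. Then
\begin{equation}\label{iso}
E_Z\Bigl[\sum_{i<j}a_{ij}\langle U_i,U_j\rangle\sum_{i<j}a_{ij}\langle V_i,V_j\rangle\Bigr]
=\sum_{i<j}a_{ij}^2\sum_{c,d\in\mathcal S}E_Z[U_i^cV_i^d]\,E_Z[U_j^cV_j^d],
\end{equation}
where superscripts denote coordinates. Indeed, a term in which some index occurs only once has conditional mean zero.

To compare with BPP, assume $H_0$. Write $\phi_k^\star=-\langle Y_{1k},Y_{2k}\rangle$ for the centred kernel at site $k$, and $\Psi=K^{-1}\sum_k\phi^\star_k$. We centre conditionally on $\mathbf Z$; the choice of centring does not affect $T_n$. The printed hypotheses of BPP are
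\begin{equation}\label{printed}
\sum_{l<k}E[\phi^\star_l\phi^\star_k]=O(K)\qquad\text{and}\qquad E\Psi^2>0 .
\end{equation}
(BPP leave $\phi^\star$ undefined. Example \ref{ex4} also covers the uncentred reading.) Let
\[
w_{kc,ld}=P_Z(X_{1k}=c,X_{1l}=d)-P_Z(X_{1k}=c)P_Z(X_{1l}=d).
\]
By (\ref{iso}),
\begin{equation}\label{var}
E[\xi_k\xi_l]=E[\phi^\star_k\phi^\star_l]=\sum_{c,d}Ew_{kc,ld}^2,\qquad\sigma^2=K^2E\Psi^2 .
\end{equation}
Thus the first condition in (\ref{printed}) says that the pairwise coefficients $w$ are square-summable on average. Condition (C1) below is its strong mixing counterpart.

\section{Asymptotic Theory}\label{theory}

For random elements $U$ and $V$, let
\[
\alpha(U,V)=\sup_{A,B}\bigl|P(U\in A,V\in B)-P(U\in A)P(V\in B)\bigr|
\]
be the strong mixing coefficient, and let $\alpha_Z(U,V)$ be the same coefficient under $P_Z$. We use the standard inequality (Ibragimov, 1962)
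\begin{equation}\label{cov}
|\Cov(f(U),h(V))|\le4\|f\|_\infty\|h\|_\infty\,\alpha(U,V)
\end{equation}
for bounded real functions $f$ and $h$.

Let $\Pi_{kl}$ be the list, over $i$, of the conditional laws of $(X_{ik},X_{il})$ given $\mathbf Z$. It is a function of $\mathbf Z$. In the following conditions the sequences $(\alpha_r)$ and $(\alpha^o_r)$ are nonrandom and do not depend on $K$, and $\alpha_0=\alpha^o_0=1$.

\begin{itemize}
\item[(C1)] \emph{Mixing given the ancestor.} For every $i$, and whenever $k,l\ge m+r$,
\[
\alpha_Z\bigl((X_{i1},\dots,X_{im}),(X_{ik},X_{il})\bigr)\le\alpha_r\quad\text{a.s.},\qquad\text{where }\sum_r\alpha_r^2<\infty .
\]
\item[(C2)] \emph{Mixing of the ancestor.} Whenever $k',l'\ge\max(k,l)+r$, we have $\alpha(\Pi_{kl},\Pi_{k'l'})\le\alpha^o_r$, where $\alpha^o_r\to0$.
\item[(C3)] \emph{Non-degeneracy.} $\liminf_{K\to\infty}\sigma^2/K>0$.
\end{itemize}

Condition (C1) holds if, given $\mathbf Z$, the sites are independent, finitely dependent or geometrically mixing, with uniform constants. In the model of BPP, $\Pi_{kl}$ is a function of $(Z_k,Z_l)$. Hence (C2) holds there if the ancestor is fixed, or is strongly mixing at any rate.

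For (C3), let $\mathcal H^\circ=ED_{12}$ be the population diversity under $H_0$. By (\ref{var}) and Cauchy--Schwarz,
\[
\sigma^2\ge\sum_{k,c}Ew_{kc,kc}^2\ge K(\mathcal H^\circ)^2/4 .
\]
So (C3) holds if the diversity stays away from zero. In particular, when $\mathcal H^\circ$ does not depend on $K$, (C3) is equivalent to the printed condition $E\Psi^2>0$.

Let $\F_m$ be the $\sigma$-field generated by $\mathbf Z$ and the first $m$ sites of all the sequences. The constants in the next lemma are absolute.

\begin{lem}\label{moments}
Assume (C1) and (C2).
\begin{itemize}
\item[(a)] For $0\le m\le k$ and every $l$, $\bigl|E[\xi_k\,E(\xi_l\mid\F_m)]\bigr|\le256\,\alpha_{k-m}^2$.
\item[(b)] $E\xi_k^4=O(1)$. If $k',l'\ge\max(k,l)+r$, then $\Cov(\xi_k\xi_l,\xi_{k'}\xi_{l'})=O(\alpha_r+\alpha^o_r)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Put $V_i=E(Y_{il}\mid\mathbf Z,X_{i1},\dots,X_{im})$. The sequences are independent given $\mathbf Z$, so $E(\xi_l\mid\F_m)=\sum_{i<j}a_{ij}\langle V_i,V_j\rangle$. Apply (\ref{iso}) with $U_i=Y_{ik}$. There are 16 pairs $(c,d)$, and by (\ref{cov}) each of the two factors has absolute value at most $4\alpha_{k-m}$.

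(b) For any four sites, expand $E_Z[\xi_k\xi_l\xi_{k'}\xi_{l'}]$. Each term is a weight $a_{i_1j_1}a_{i_2j_2}a_{i_3j_3}a_{i_4j_4}$ times the conditional mean of a bounded product of four inner products. That mean is zero if some index occurs only once. Each remaining term involves at most four sequences.

The remaining weights have absolute sum $O(1)$. To see this, fix one of the finitely many patterns of equalities among the eight indices in which no index is alone. Sum out the indices one at a time, using
\[
\sum_i\prod_s|f_s(i)|\le\prod_s\Bigl(\sum_if_s(i)^2\Bigr)^{1/2},
\]
which holds for two or more factors by Cauchy--Schwarz. Each of the four factors ends as $(\sum_{i,j}a_{ij}^2)^{1/2}=\sqrt2$, so the pattern contributes at most 4. In particular $E\xi_k^4=O(1)$.

Now let $k',l'\ge\max(k,l)+r$. In each sequence, make the pairs $(X_{ik},X_{il})$ and $(X_{ik'},X_{il'})$ independent under $P_Z$, keeping the law of each pair. This turns the expansion into that of $E_Z[\xi_k\xi_l]\,E_Z[\xi_{k'}\xi_{l'}]$, and terms with a lone index still vanish. By (C1), each of the $4^4$ joint probabilities for one sequence changes by at most $\alpha_r$. A mean involving at most four sequences therefore changes by $O(\alpha_r)$. Hence $\Cov_Z(\xi_k\xi_l,\xi_{k'}\xi_{l'})=O(\alpha_r)$.

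Finally, (\ref{iso}) shows that $E_Z[\xi_k\xi_l]$ is a function of $\Pi_{kl}$ bounded by 16. By (C2) and (\ref{cov}), the two conditional means have covariance $O(\alpha^o_r)$. The law of total covariance gives the claim.
\end{proof}

The next lemma is a special case of the martingale theorem of McLeish (1974). We recall his argument for completeness.

\begin{lem}\label{mcl}
For each $K$, let $(u_b)$ be a finite sequence of martingale differences. If $\sum_bu_b^2\to1$ in probability and $\sum_bEu_b^4\to0$, then $\sum_bu_b\xrightarrow{D}N(0,1)$.
\end{lem}

\begin{proof}
Replace $u_b$ by zero once the preceding squares sum to more than 2. This preserves the hypotheses, and changes the sum with probability $o(1)$. For real $t$, the product $W=\prod_b(1+\mathrm itu_b)$ has mean 1. It is bounded in $L^2$, since $|W|^2\le e^{2t^2}(1+t^2\max_bu_b^2)$. Now $\max_b|u_b|\to0$ in probability, and $e^{\mathrm ix}=(1+\mathrm ix)e^{-x^2/2+O(|x|^3)}$ near zero. So $e^{\mathrm it\sum u_b}-e^{-t^2/2}W$ tends to zero in probability, and hence in $L^1$. Take expectations.
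\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Suppose that the sequences are independent given the ancestor and that (C1)--(C3) hold. Then $S/\sigma\xrightarrow{D}N(0,1)$ as $K\to\infty$. In particular, under $H_0$,
\[
T_n/\sqrt{\Var(T_n)}\xrightarrow{D}N(0,1)\qquad\text{as }K\to\infty,
\]
however $n$, $G$ and the group sizes vary with $K$.
\end{theorem}

\begin{proof}
Put
\[
\varepsilon=\frac1K\sum_{r=0}^{K-1}(\alpha_r+\alpha^o_r),\qquad L=\lceil\varepsilon^{-1/5}\rceil .
\]
Since $1/K\le\varepsilon\to0$, we have $L\le K$, $L\to\infty$, $L^4\varepsilon\to0$ and $L^4=o(K)$. Cut the sites into $J\le2K/L$ consecutive blocks of length $L$, the last possibly shorter. Let $B_b$ be the sum of the $\xi_k$ over block $b$, and set
\[
R_b=E(B_b\mid\F_{(b-1)L}),\qquad d_b=B_b-R_b .
\]
The $d_b$ are martingale differences, and $S=\sum_bd_b+\sum_bR_b$.

\emph{Step 1: the conditional means are negligible.} Let $m(k)$ be the largest multiple of $L$ smaller than $k$, and put $\theta_k=E(\xi_k\mid\F_{m(k)})$. Then $R_b$ is the sum of the $\theta_k$ over block $b$. For $l\le k$ we have $E\theta_k\theta_l=E\xi_k\theta_l$. Lemma \ref{moments}(a) gives
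\[
\sum_{k,l}|E\theta_k\theta_l|\le512\sum_l\sum_{k\ge l}\alpha_{k-m(l)}^2\le1024\,K\cdot\frac1L\sum_{s=1}^L\sum_{r\ge s}\alpha_r^2=o(K),
\]
because the tails of $\sum\alpha_r^2$ tend to zero. By (C3), both $E(\sum_bR_b)^2$ and $\sum_bER_b^2$ are $o(\sigma^2)$. It follows that $\sum_bEd_b^2=E(\sum_bd_b)^2\sim\sigma^2$. Since $B_b^2-d_b^2=R_b^2+2d_bR_b$, Cauchy--Schwarz then gives
\begin{equation}\label{sq}
\sum_bE|B_b^2-d_b^2|=o(\sigma^2),\qquad\text{and so}\qquad\sum_bEB_b^2\sim\sigma^2 .
\end{equation}

\emph{Step 2: the squares concentrate.} Sites in blocks $b$ and $b+r$ are at least $r$ apart. By Lemma \ref{moments}(b), $EB_b^4=O(L^4)$ and $\Cov(B_b^2,B_{b+r}^2)=O(L^4(\alpha_r+\alpha^o_r))$ for all $r\ge0$. Therefore
\[
\Var\Bigl(\sum_bB_b^2\Bigr)=O(K^2L^4\varepsilon)=o(\sigma^4),\qquad
\sum_bEd_b^4\le16\sum_bEB_b^4=O(KL^4)=o(\sigma^4).
\]
Together with (\ref{sq}), the first bound shows that $\sigma^{-2}\sum_bd_b^2\to1$ in probability.

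Lemma \ref{mcl} now applies to $u_b=d_b/\sigma$, and Step 1 gives $S/\sigma\xrightarrow{D}N(0,1)$. Under $H_0$ we have $T_n/\sqrt{\Var(T_n)}=-S/\sigma$.
\end{proof}

The limit for $S/\sigma$ does not require identically distributed sequences. It therefore also covers the local alternatives in Theorem 3.3 of BPP.

\begin{theorem}\label{local}
Assume (C1)--(C3). Suppose that $p_{ik}=p_k+\gamma_g/(n\sqrt K)$ for $i$ in group $g$, where $p_k$ is a function of $\mathbf Z$ and the vectors $\gamma_g$ are nonrandom and uniformly bounded. Then
\[
(T_n-ET_n)/\sqrt{\Var(T_n)}\xrightarrow{D}N(0,1)\qquad\text{as }K\to\infty .
\]
\end{theorem}

\begin{proof}
Write $\delta_i=\gamma_g/(n\sqrt K)$ for $i$ in group $g$, and $h_i=\sum_ja_{ij}\delta_j$. Proposition \ref{prop} with $q_k=p_k$ gives
\[
T_n-ET_n=-\kappa(S+\Lambda),\qquad\Lambda=\sum_i\Bigl\langle h_i,\sum_kY_{ik}\Bigr\rangle .
\]
By Cauchy--Schwarz, $\sum_i|h_i|^2\le2\sum_j|\delta_j|^2=O(1/K)$. By (C1) and (\ref{cov}), $E|\sum_kY_{ik}|^2=O(K\sum_{r<K}\alpha_r)=o(K^2)$ uniformly in $i$. The $n$ terms of $\Lambda$ are orthogonal, so $E\Lambda^2=o(K)=o(\sigma^2)$. Theorem \ref{main} completes the proof.
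\end{proof}

\section{Counterexamples}\label{examples}

Each example satisfies $H_0$ and the printed hypotheses (\ref{printed}), and in each of them (\ref{goal}) fails. The ancestor is fixed, except in Example \ref{ex3}. Note that $\sum_{c,d}w_{kc,kd}^2=3/16$ at a uniformly distributed site.

\begin{example}[Pairwise independence is not enough]\label{ex1}
We use the usual finite-field construction of pairwise independent variables (compare Joffe, 1974). That pairwise independence need not give a normal limit is well known (Janson, 1988).

Identify $\mathcal S$ with the field $\mathbb F_4$. Take $K=4^\nu$, and label the sites by $k\in\mathbb F_4^\nu$. Put $X_{ik}=x_i\cdot k+y_i$, where all $x_i\in\mathbb F_4^\nu$ and $y_i\in\mathbb F_4$ are independent and uniform. The sites of a sequence are uniform and pairwise independent. So $w_{kc,ld}=0$ for $k\ne l$, the sum in (\ref{printed}) is zero, and $\sigma^2=3K/16$.

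If $x_i\ne x_j$, then sequences $i$ and $j$ agree exactly on an affine hyperplane, so $D_{ij}=3/4$. The weights $\eta_{ij}$ sum to zero, and hence
\[
P(T_n\ne0)\le\binom n2\Big/K .
\]
The standardized statistic thus tends to zero in probability whenever $n^2/K\to0$. This refutes the printed theorem both for bounded $n$ and for $n\to\infty$.
\end{example}

\begin{example}[The rate in (C1)]\label{ex2}
With probability $K^{-1/2}$, let a sequence repeat one uniform letter at all sites. Otherwise let its sites be i.i.d.\ uniform. The probability of any event concerning one sequence is within $K^{-1/2}$ of its value for i.i.d.\ sites. The mixing coefficient at distance $r\le K$ is therefore at most $3K^{-1/2}\le3r^{-1/2}$.

For $k\ne l$ we have $w_{kc,ld}=K^{-1/2}w_{kc,kd}$. By (\ref{var}), $\sigma^2=3(2K-1)/16$, and (\ref{printed}), (C2) and (C3) hold. If $n^2/K\to0$, then with probability tending to one the sample coincides with a sample having i.i.d.\ uniform sites. Theorem \ref{main} applies to the latter, with $\sigma^2=3K/16$. Hence $T_n/\sqrt{\Var(T_n)}\xrightarrow{D}N(0,1/2)$.

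So a mixing rate $O(r^{-\lambda})$ suffices in Theorem \ref{main} exactly when $\lambda>1/2$.
\end{example}

\begin{example}[(C2) cannot be omitted]\label{ex3}
Let $\mathbf Z$ be $AA\cdots A$ or $CC\cdots C$, with equal probability. Each $A$ is inherited unchanged, and each $C$ is replaced by an independent uniform letter. Then (C1) holds and $\sigma^2=3K/32$, but $P(T_n=0)\ge1/2$.
\end{example}

\begin{example}[(C3) cannot be omitted]\label{ex4}
Let the first site be uniform and all other sites constant. Conditions (C1) and (C2) hold, and $E\Psi^2>0$. The sum in (\ref{printed}) vanishes whether or not $\phi^\star$ is centred. For fixed group sizes, the standardized statistic has a discrete law that does not depend on $K$.
\end{example}

\section{Discussion}\label{disc}

Theorem \ref{main} gives the conclusion of the main theorem of BPP in both of its regimes, and also when $n$ is comparable to $K$ or larger. It needs neither stationarity nor balanced groups. The limit for $S/\sigma$ holds for any symmetric weights with $\sum_{i<j}a_{ij}^2=1$. The mixing coefficients appear squared because each term of $\xi_k$ involves two conditionally independent sequences, and each of them contributes one factor in (\ref{iso}).

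Conditions (C1)--(C3) are sufficient, and we do not claim that they are necessary. For instance, we do not recover the very slow $\rho$-mixing rates that Chakraborty and Chaudhuri (2017) allow for fixed $n$ and stationary coordinates.

The abstract of BPP also announces normality for low dimension and large $n$. That case is outside their Theorem 3.2, and it fails for a fixed number of groups. Let $\hat p_{gk}$ be the vector of letter frequencies in group $g$ at site $k$. Then
\[
2\bar D_{gg'}-\bar D_{gg}-\bar D_{g'g'}=\frac1K\sum_k|\hat p_{gk}-\hat p_{g'k}|^2-\frac{\bar D_{gg}}{n_g}-\frac{\bar D_{g'g'}}{n_{g'}},
\]
so $T_n\ge-(G-1)/(n-1)$. Also $2M_n\ge\sum_gn(n-n_g)=n^2(G-1)$. Under $H_0$ we have $\Var(T_n)=\binom n2^{-2}M_nE\Psi^2$, and therefore
\[
T_n/\sqrt{\Var(T_n)}\ge-\sqrt{(G-1)/(2E\Psi^2)} .
\]
When $K$, $G$ and the law of the sequences are fixed, this lower bound does not depend on $n$, which rules out a normal limit.

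\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bordin, T. B., Pinheiro, H. P. and Pinheiro, A. (2026). Some homogeneity test statistics for DNA evolutionary models. arXiv:2609.06871.

Chakraborty, A. and Chaudhuri, P. (2017). Tests for high-dimensional data based on means, spatial signs and spatial ranks. \emph{Ann. Statist.} 45, 771--799. arXiv:1505.05691.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.

Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 349--382.

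Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. \emph{Stochastics} 23, 439--448.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. \emph{Ann. Probab.} 2, 161--162.

Li, J. (2022). Finite sample $t$-tests for high-dimensional means. arXiv:2203.08786.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.

Pinheiro, H. P., Pinheiro, A. and Sen, P. K. (2005). Comparison of genomic sequences using the Hamming distance. \emph{J. Statist. Plann. Inference} 130, 325--339.

Pinheiro, A., Sen, P. K. and Pinheiro, H. P. (2009). Decomposability of high-dimensional diversity measures: quasi $U$-statistics, martingales and nonstandard asymptotics. \emph{J. Multivariate Anal.} 100, 1645--1656.

Pinheiro, A., Sen, P. K. and Pinheiro, H. P. (2011). A class of asymptotically normal degenerate quasi $U$-statistics. \emph{Ann. Inst. Statist. Math.} 63, 1165--1182.

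Withers, C. S. (1981). Central limit theorems for dependent variables. I. \emph{Z. Wahrsch. Verw. Gebiete} 57, 509--534.

\endgroup
\end{document}
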